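# Optimal grids for Markov chain approximation of planar switching diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many grid points a locally consistent Markov chain approximation needs when diagonal dominance is dropped and the grid is arbitrary but common to all regimes. We consider planar switching diffusions with constant covariances $v_iv_i^\top+\varepsilon I$ in at least four regimes, the $v_i$ being pairwise nonparallel. The number of grid points per stencil area can be kept bounded as $\varepsilon\to0$ if and only if all cross-ratios of the $v_i$ are algebraic. For four regimes and almost every cross-ratio, the smallest possible number is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$, whereas every lattice needs a power of $1/\varepsilon$. Parallel results hold for the truncation error of monotone schemes in the driftless degenerate case. The upper bounds use quasiperiodic grids. The lower bounds rest on a discretized version of the Conlon–Lim theorem on sums of dilates, which we prove by entropy methods.

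**Keywords:** Optimal stopping; Switching diffusions; Markov chain approximation; Local consistency; Sums of dilates

## 1. Introduction

Optimal stopping problems for switching diffusions arise in quickest detection, and they can seldom be solved explicitly [1]. A standard computational tool is the Markov chain approximation method [2,3]. One replaces the process by a chain on the product of a grid and the set of regimes. The steps of the chain must have the correct mean and covariance, a property called local consistency. The size of the resulting dynamic programming problem is determined by the number of grid points.

Our starting point is the work of Ernst, Ma, Nazari, Qian, Wang, and Yin [4]. They construct such chains on a square grid and study the convergence of the optimal stopping values. Their construction requires the covariance matrix of every regime to be diagonally dominant [4, (3.7)], and they remark that this condition is tied to the coordinates and can be relaxed. For one constant matrix it can be removed at no cost, by aligning the grid with the eigenvectors. Under switching, however, a single grid has to serve all regimes. We ask what the relaxation must cost when this grid is chosen freely.

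We answer the question in the plane, for constant covariances $v_iv_i^\top+\varepsilon I$ with at least four pairwise nonparallel directions $v_i$. Let $K(\varepsilon)$ be the least asymptotic value of $h^2|S_h|$ for locally consistent chains with steps at most $h$ on a common $h$-dense grid $S_h$ in the unit square. Under diagonal dominance this overhead is bounded. We prove the following.

**(a)** $K(\varepsilon)$ stays bounded as $\varepsilon\to0$ if and only if all cross-ratios of the directions are algebraic.

**(b)** For four regimes and almost every cross-ratio $\theta$, and for all small $\varepsilon$,
$$\exp\big(c\sqrt{\log(1/\varepsilon)}\big)\le K(\varepsilon)\le\exp\big(C\sqrt{\log(1/\varepsilon)}\big).$$
For $\theta=\pi$ this holds up to a factor $\log\log(1/\varepsilon)$ in the exponents. For every $\theta$ one has $K(\varepsilon)\le\varepsilon^{-o(1)}$.

**(c)** For $\varepsilon=0$ and zero drift, let $N(\rho)$ be the least number of points in a $\sqrt\rho$-dense common grid that carries a monotone scheme with truncation error $\rho$. Statements (a) and (b) hold with $\rho$ and $\rho N(\rho)$ in place of $\varepsilon$ and $K(\varepsilon)$, with no restriction on the stencils. Thus second-order consistency is attainable exactly in the algebraic case.

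Obstructions to monotone discretization go back to Motzkin and Wasow [5]. They were quantified by Kocan [6], Bonnans and Zidani [7], Mirebeau [8], and Reisinger [9]. These results concern prescribed stencils or Cartesian grids. On point clouds, schemes with widening stencils are available [10]. We know of no earlier lower bound that allows the entire grid to be designed for the given finite family of matrices. This freedom matters: for almost every $\theta$, and also for $\theta=\sqrt2$, every lattice has overhead at least $\varepsilon^{-1/8+o(1)}$.

The closest precedent lies in discrete geometry. Konyagin and Łaba [11] found a dichotomy between algebraic and transcendental slopes for distance sets of polygonal norms. From their work we take the use of cut-and-project sets (see also Meyer [12]), the passage from projections to sums of dilates, and the idea of extracting a geometric progression from a difference set.

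Conlon and Lim [13] proved the sharp bound $|A+\theta A|\ge e^{c\sqrt{\log|A|}}|A|$ for transcendental $\theta$. Their proof uses exact coordinates in $\mathbb Q[\theta]$. A locally consistent chain follows the directions $v_i$ only approximately, so we need a version that tolerates errors. This is Proposition 4.2. Its proof uses the fibring and minimization method of Gowers, Green, Manners, and Tao [14], in a form close to that of Raghavan [15], who also obtains almost periods from relative entropy. It also uses binary expansions as in Bukh [16].

Section 2 formulates the problem. Section 3 constructs the grids and the chains. Section 4 proves the lower bound, and Section 5 deduces the main theorems. Section 6 contains an example and remarks on the scope of the results.

## 2. Formulation and basic setup

Let $\alpha(\cdot)$ be a Markov chain on $\mathcal M=\{1,\dots,m_0\}$, $m_0\ge4$, with generator $(q_{ij})$. Let $B(\cdot)$ be an independent planar Brownian motion. We consider
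$$dX(t)=F(X(t),\alpha(t))\,dt+G(\alpha(t))\,dB(t),\qquad G(i)G(i)^\top=v_iv_i^\top+\varepsilon I,\tag{2.1}$$
where $F$ is bounded and continuous, $0\le\varepsilon\le1$, and
$$v_1=(1,0)^\top,\quad v_2=(0,1)^\top,\quad v_3=(1,1)^\top,\quad v_i=(1,\theta_i)^\top\quad(i\ge4).$$
The $\theta_i$ are distinct real numbers other than $0$ and $1$. A linear map brings any pairwise nonparallel directions into this position, and the $\theta_i$ are then their cross-ratios.

As in [4], the underlying task is to minimize a discounted running cost over stopping times that precede the exit from a bounded set. We take this set to be $\mathcal O=(0,1)^2$. For $\varepsilon>0$ the coefficients satisfy the continuity and invertibility assumptions of [4]. Diagonal dominance fails for small $\varepsilon$ in each regime with $\theta_i\neq-1$, $i\ge4$.

Call a set $S$ *$h$-dense* if every point of $\mathcal O$ is within distance $h$ of $S$.

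**Definition 2.1.** An *admissible family* consists, for each small $h>0$, of a finite $h$-dense set $S_h\subset\mathbb R^2$, a Markov chain $(\xi_n^h,\alpha_n^h)$ on $S_h\times\mathcal M$, and interpolation intervals $\Delta t^h(y,i)>0$. From every state $(y,i)$ with $y\in\mathcal O$, one step must satisfy $|\Delta\xi^h_n|\le h$ and
$$\begin{aligned}
\mathbb E\,\Delta\xi_n^h&=F(y,i)\Delta t^h+o(\Delta t^h),\\
\operatorname{Cov}\Delta\xi_n^h&=(v_iv_i^\top+\varepsilon I)\Delta t^h+o(\Delta t^h),\\
\mathbb P(\alpha_{n+1}^h=j)&=q_{ij}\Delta t^h+o(\Delta t^h),\qquad j\ne i,
\end{aligned}\tag{2.2}$$
uniformly in $(y,i)$ as $h\to0$. The *overhead* is
$$K(\varepsilon)=\inf\,\liminf_{h\to0}h^2|S_h|,$$
where the infimum is over all admissible families and $\inf\emptyset=\infty$.

Condition (2.2) is the local consistency of [4, Definition 3.1]. The grid may depend on $\varepsilon$ and on all the coefficients. Our second measure of cost places no bound on the steps.

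**Definition 2.2.** Let $F=0$, $\varepsilon=0$, and $0<\rho\le1$. A *monotone scheme of accuracy $\rho$* is a finite $\sqrt\rho$-dense set $S\subset[-1,2]^2$ with rates $r_i(y,z)\ge0$ such that
$$\Big|\sum_{z\in S-y}r_i(y,z)\big(f(y+z)-f(y)\big)-\tfrac12v_i^\top\nabla^2f(y)v_i\Big|\le\rho\,\|f\|_{C^4([-1,2]^2)}\tag{2.3}$$
for all $y\in S\cap\mathcal O$, $i\in\mathcal M$, and $f\in C^4$. Let $N(\rho)$ be the least possible $|S|$.

Logarithms are to base 2. The letters $c,C$ denote positive constants. They may depend on the $\theta_i$ and on parameters declared fixed, but never on $h,\varepsilon,\rho,\eta$.

For a nonzero $P\in\mathbb Z[x]$, let $\|P\|$ be the sum of the absolute values of its coefficients, and put
$$t(P)=\deg P+\log\|P\|,\qquad T_\theta(\eta)=\min\{t(P):0\ne P\in\mathbb Z[x],\ |P(\theta)|\le\eta\}.$$
Note that $t(PR)\le t(P)+t(R)$.

There are $2^{n^2}$ polynomials of degree less than $n$ with integer coefficients in $[0,2^n)$, and their values at $\theta$ lie in an interval of length $C^n$. Two of these values are therefore close. Subtracting, we find that for all large $u$ there is $P\ne0$ with
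$$t(P)\le u,\qquad|P(\theta)|\le2^{-cu^2}.\tag{2.4}$$
In particular, $T_\theta(\eta)\le C\sqrt{\log(1/\eta)}$ for $\eta\le1/2$. For $g\ge0$, the following assumption gives a converse.

**(D$_g$)** There is $C$ such that $|P(\theta)|\ge2^{-Cu^2(\log u)^{2g}}$ whenever $u\ge2$, $P\neq0$, and $t(P)\le u$.

Nesterenko [17] proved that almost every real number satisfies (D$_0$). The number $\pi$ satisfies (D$_1$). Indeed, by Fel'dman's estimate in the form of [18, Theorem 2],
$$|P(\pi)|\ge\exp\{-2\cdot10^6\,d(\ln L+d\ln d)(1+\ln d)\}$$
whenever $P\ne0$, $\deg P\le d$, $\|P\|\le L$, and $L\ge3$.

## 3. Markov chain approximation on quasiperiodic grids

### 3.1. Discrete grids

We say that a nonempty set $\Sigma\subset\mathbb R^2$ is *$K$-ruled* for vectors $w_1,\dots,w_{m_0}$ if it has the following two properties.

(i) For each $y\in\Sigma$ and each $i$, every closed interval of length one contains a number $s$ with $y+sw_i\in\Sigma$.

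(ii) Every axis-parallel unit square contains at most $K$ points of $\Sigma$.

**Lemma 3.1.** *Fix positive integers $q,e$, a number $\Theta\ge1$, and vectors $V_i\in\mathbb Z[x]^2$ of degree at most $e$. Let $P\in\mathbb Z[x]$ have degree $n$ and a simple real root $\beta$ with $|\beta|\le\Theta$. Then there is a $K$-ruled set for the vectors $w_i=V_i(\beta)/q$, with*
$$K\le C^n\|P\|^{2e+2}\max\{1,|P'(\beta)|^{-2}\}.$$

**Proof.** Put $E(x)=P(x)/((x-\beta)P'(\beta))$. Then $\deg E=n-1$ and $E(\beta)=1$. The coefficients of $E$ are bounded by $E_*=\Theta^n\|P\|/|P'(\beta)|$. Moreover,
$$EV_i=E\,V_i(\beta)+P\,\frac{V_i-V_i(\beta)}{(x-\beta)P'(\beta)},\tag{3.1}$$
and the last fraction is a vector of polynomials of degree less than $e$.

Let $\mathcal B$ be the set of real polynomials of degree less than $n$ with coefficients in $[-\frac12,\frac12]$. Let $\Lambda$ consist of those $U\in\mathbb Z[x]^2$ that can be written as
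$$U=Ey+PY+\sum_ib_iV_i,\qquad y\in\mathbb R^2,\quad Y\in\mathbb R[x]^2,\ \deg Y<e,\quad b_i\in\mathcal B.\tag{3.2}$$
Clearly $0\in\Lambda$. With $\ell=n\Theta^n$, define $\Sigma=\{U(\beta)/(2q\ell):U\in\Lambda\}$.

**Step 1: Property (i).** Take $U$ as in (3.2), an index $i$, and $s\in\mathbb R$. By rounding coefficients, choose $R\in\mathbb Z[x]$ of degree less than $n$ such that $b_i+R-sE\in\mathcal B$. Writing $RV_i=(R-sE)V_i+sEV_i$ and using (3.1), we see that $U+RV_i\in\Lambda$. Its value at $\beta$ is $U(\beta)+qR(\beta)w_i$, and $|R(\beta)-s|\le\ell$. Since $s$ is arbitrary, (i) follows.

**Step 2: Property (ii).** Suppose that $U(\beta)$ lies in a given square of side $2q\ell$. Since $U(\beta)=y+\sum_ib_i(\beta)V_i(\beta)$, the vector $y$ lies in a fixed square of side $C\ell$. Subtracting an integer polynomial multiple of $P$ from each component of $U$ does not change $U(\beta)$. We may thus assume that the $2e$ coefficients of $Y$ lie in $[0,1)$.

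Divide the range of $y$ into $C\ell^2(1+E_*)^2$ squares of side at most $1/(1+E_*)$. Divide the range of $Y$ into $\|P\|^{2e}$ cubes of side $1/\|P\|$. On a product of two such cells, each coefficient of $Ey+PY$ varies by at most 2. The coefficients of $\sum_i b_iV_i$ are bounded by $C$. Since $U$ has $2(n+e)$ integer coefficients, each product of cells yields at most $C^{2(n+e)}$ vectors $U$. This gives the bound. □

### 3.2. Construction of the Markov chains

**Lemma 3.2.** *Suppose there is a $K$-ruled set for $w_i=v_i$ ($i\le3$) and $w_i=(1,\beta_i)^\top$ ($i\ge4$), where $|\beta_i-\theta_i|\le\delta$. Then*
$$K(\varepsilon)\le CK\quad\text{if }C\delta\le\varepsilon\le1,\qquad N(\rho)\le CK/\rho\quad\text{if }C\delta\le\rho\le1.$$
*The case $\delta=\varepsilon=0$ is allowed.*

**Proof.** Let $\Sigma$ be the ruled set. For $h\le1$, put $a=h/(4\max_i|w_i|)$, and let $S_h$ consist of the points of $a\Sigma$ within distance $h$ of $\mathcal O$. Property (i) for $w_1$ and $w_2$ shows that $S_h$ is $h$-dense. Property (ii) gives $|S_h|\le CKh^{-2}$.

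Fix $y\in S_h\cap\mathcal O$ and $i$. Choose
$$s_1\in[1,2],\quad s_2\in[3,4],\quad s_3\in[-2,-1],\quad s_4\in[-4,-3]$$
with $y+as_jw_i\in S_h$. For $s>0>\bar s$, consider the measure with mass $1/(s(s-\bar s))$ at $s$ and mass $1/(|\bar s|(s-\bar s))$ at $\bar s$. Its first three moments are $0$, $1$, and $s+\bar s$. Since $s_2+s_3>0>s_1+s_4$, some convex combination $\nu$ of the measures for $(s_2,s_3)$ and $(s_1,s_4)$ has moments $0,1,0$. Define
$$D_if(y)=a^{-2}\sum_{j=1}^4\nu(\{s_j\})\big(f(y+as_jw_i)-f(y)\big).$$
The jumps of $D_i$ have length at most $h$, mean zero, and second moment $w_iw_i^\top$. By Taylor's formula, $D_i$ approximates $\frac12v_i^\top\nabla^2f\,v_i$ with error at most $C(h^2+\delta)\|f\|_{C^4}$. Taking $h=c\sqrt\rho$ proves the bound for $N(\rho)$.

For the other bound, use the jump rates of $D_i+\varepsilon D_1+\varepsilon D_2$ in the regimes $i\le3$. In the regimes $i\ge4$, use those of
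$$\frac{\theta_i}{\beta_i}D_i+\Big(1+\varepsilon-\frac{\theta_i}{\beta_i}\Big)D_1+(\theta_i^2+\varepsilon-\theta_i\beta_i)D_2.$$
These coefficients are nonnegative when $C\delta\le\varepsilon\le1$, and the second moment is exactly $v_iv_i^\top+\varepsilon I$.

To produce the drift component $F_l(y,i)$, $l=1,2$, take the jump $asw_l$ of $D_l$ for which $|s|\in[1,2]$ and $sF_l\ge0$. Add $F_l/(as)$ to its rate. The mean becomes $F(y,i)$, and the second moment changes by $O(h)$. Finally, jump from $(y,i)$ to $(y,j)$ at rate $q_{ij}$.

Let $\Delta t^h$ be the reciprocal of the total rate, and multiply the rates by $\Delta t^h$ to obtain transition probabilities. Then $\Delta t^h=O(h^2)$ and (2.2) holds. □

Each state of these chains has at most twelve spatial neighbors.

### 3.3. Approximation of a transcendental cross-ratio

Lemma 3.1 calls for an algebraic approximation whose polynomial is small and whose root is well conditioned.

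**Lemma 3.3.** *Let $\theta$ be transcendental. For each large integer $s$ there is $P\in\mathbb Z[x]$ with a real root $\beta$ such that*
$$|\beta-\theta|\le2^{-s},\qquad P'(\beta)\ge1,\qquad t(P)=o(s).$$
*Under (D$_g$), one can take $t(P)\le C\sqrt s(\log s)^g$.*

**Proof.** Put $C_\theta=2+\log(1+|\theta|)$. For nonzero $R\in\mathbb Z[x]$, both $|R'|$ and $|R''|$ are at most $2^{C_\theta t(R)}$ on $[\theta-1,\theta+1]$.

**Step 1: Polynomials with prescribed small values.** We construct a number $j_0$ and polynomials $R_j$, for real $j\ge0$, such that $R_0=1$ and
$$2^{-j}\le|R_j(\theta)|\le2^{-j+j_0},\qquad t(R_j)\le\omega(j).\tag{3.3}$$

First let $\omega(j)=\kappa j$, where $0<\kappa\le1/(8C_\theta)$ is arbitrary. By (2.4) and transcendence, there is $R$ with $|R(\theta)|=2^{-a}$, $0<a<\infty$, and $t(R)\le\kappa a$. Take $R_j=R^{\lfloor j/a\rfloor}$ and $j_0=a$.

Under (D$_g$), let instead $\omega(j)=C_1\sqrt j\,(\log(j+2))^g$. Fix a small $c_1$ and then a large $j_0$. Put $R_j=1$ for $j\le j_0$. For $j>j_0$, apply (2.4) and (D$_g$) with $u=c_1\sqrt j/(\log(j+2))^g$. We obtain $R$ with $t(R)\le u$ and $|R(\theta)|=2^{-a}$, where $1\le cu^2\le a\le j/2$. Define $R_j=R\,R_{j-a}$. If $C_1$ is large, then
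$$t(R)\le\frac a{cu}\le\frac{C_1a(\log(j+2))^g}{2\sqrt j}\le\omega(j)-\omega(j-a),$$
and (3.3) follows by induction.

**Step 2: A greedy expansion.** For either choice of $\omega$, the sum
$$\Gamma=\sum_{j=1}^\infty|(R_j^2)'(\theta)|\le\sum_{j=1}^\infty2^{1-j+j_0+C_\theta\omega(j)}$$
is finite. Fix an integer $q\ge2+4^{j_0+1}\Gamma$. Put $P_0=qx-\lfloor q\theta\rfloor$ and
$$P_j=P_{j-1}-n_jR_j^2,\qquad n_j=\lfloor P_{j-1}(\theta)/R_j(\theta)^2\rfloor.$$
Inductively, $0\le P_j(\theta)<R_j(\theta)^2$ and $0\le n_j\le4^{j_0+1}$. Hence $P=P_s$ satisfies
$$0\le P(\theta)\le4^{-s+j_0},\qquad P'(\theta)\ge2,\qquad t(P)\le4\omega(s)+\log s+O(1).$$
For large $s$ we have $|P''|\le2^s$ on $[\theta-1,\theta+1]$. Therefore $P'\ge1$ on $[\theta-2^{-s},\theta]$, and this interval contains a root. Since $\kappa$ can be taken arbitrarily small, both assertions follow. □

## 4. Lower bounds for arbitrary grids

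Fix $b\ge1$, and let $S\subset\mathbb R^2$ be finite. A point $y\in S$ is called *$(v,\eta,h)$-consistent* if there are rates $r(z)\ge0$, $z\in S-y$, such that
$$\Big|\sum r(z)z\Big|\le\frac\eta h,\qquad\Big\|\sum r(z)zz^\top-vv^\top\Big\|\le\eta,\qquad\sum r(z)|z|^4\le bh^2.\tag{4.1}$$
Dividing $S$ by $h$ and multiplying the rates by $h^2$ reduces (4.1) to the case $h=1$.

We first show that consistency places many grid points in thin rectangles. We then prove the additive estimate and combine the two.

### 4.1. Grid points in thin rectangles

**Lemma 4.1.** *Let $v$ be one of the $v_i$. Let $M\ge2$, $0<\eta\le M^{-2}$, and $\delta=M\sqrt\eta$. Let $(u,w)$ be orthonormal coordinates centered at $y_0\in S$, with the $u$-axis parallel to $v$. Suppose that all points of $S$ within distance $2M$ of $y_0$ are $(v,\eta,1)$-consistent. Then the rectangle $\{|u|\le M,\ |w|\le\delta\}$ contains at least $cM$ points of $S$ whose $u$-coordinates differ pairwise by at least one.*

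**Proof.** Start at $y_0$ the continuous-time chain with the rates in (4.1), and denote its generator by $\mathcal A$. Inside the rectangle,
$$\mathcal Au^2\le2M\eta+|v|^2+\eta\le|v|^2+3,\qquad\mathcal Aw^2\le2\delta\eta+\eta\le3\eta.$$
Put $T=M^2/(2|v|^2+12)$, and let $\zeta$ be the minimum of $T$ and the exit time from the rectangle. By Dynkin's formula and Chebyshev's inequality, the probability of exit by time $T$ is at most
$$(|v|^2+3)T/M^2+3\eta T/\delta^2=\tfrac12.$$
Thus $\mathbb E\zeta\ge T/2$. Also $\mathbb E|u(\zeta)|\le M$.

For $j\in\mathbb Z$, the function $f_j(u)=\sqrt{1+(u-j)^2}$ is convex and 1-Lipschitz. Since $|v|\ge1$, the jumps with $|z|\le2\sqrt b$ carry a second moment of at least $1-\eta-\frac14\ge\frac12$ in the $u$-direction. Taylor's formula therefore gives, inside the rectangle,
$$\mathcal Af_j\ge c\,\mathbf 1_{\{j\le u<j+1\}}-\eta.$$
By Dynkin's formula, the expected time spent in the strip $\{j\le u<j+1\}$ before $\zeta$ is at most $C(\mathbb E|u(\zeta)|+\eta T)\le CM$.

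Since $\mathbb E\zeta\ge cM^2$, at least $cM$ strips contain a point of $S$ in the rectangle. Keep those with the more frequent parity of $j$, and choose one point from each. □

### 4.2. An estimate for rounded dilates

Write $\lfloor\theta A\rfloor=\{\lfloor\theta a\rfloor:a\in A\}$.

**Proposition 4.2.** *Fix $\theta\in\mathbb R$. There is an absolute constant $C_0$ with the following property. Let $k\ge1$, and let $A\subset\mathbb Z$ be a finite set whose distinct elements differ by at least $\Delta$. Suppose that*
$$|A+A|\le2^k|A|,\qquad|A-\lfloor\theta A\rfloor|\le2^k|A|,\qquad L:=\log|A|\ge C_0k^2.$$
*Then there is a nonzero $P\in\mathbb Z[x]$ with*
$$\deg P\le Ck,\qquad t(P)\le CL/k,\qquad|P(\theta)|\le2^{CL/k}/\Delta.$$

We denote Shannon entropy by $\mathbb H$ and mutual information by $\mathbb I$. All random variables take finitely many values. Two standard inequalities will be used, also in conditional form. For independent $X,Y,Z$, the Kaimanovich–Vershik inequality [14, Lemma A.1] is
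$$\mathbb H(X+Y+Z)-\mathbb H(X+Y)\le\mathbb H(Y+Z)-\mathbb H(Y).\tag{4.2}$$
If $Y$ is independent of $(X,Z)$, then by [19, Lemma 1.1],
$$\mathbb H(X-Z)\le\mathbb H(X-Y)+\mathbb H(Y-Z)-\mathbb H(Y).\tag{4.3}$$

**Proof of Proposition 4.2.** Put $\gamma=1/200$ and $n=\lceil k/\gamma\rceil$. For a pair $(X,W)$ with $X$ integer valued, let $(X',W')$ be an independent copy, and define
$$\sigma_\lambda(X|W)=\mathbb H(X-\lfloor\lambda X'\rfloor\mid W,W')-\mathbb H(X|W)\ge0.$$
Write $\sigma=\sigma_{-1}$ and $\Phi=\sigma+\gamma\sigma_\theta$. No rounding occurs in $\sigma$. The small weight $\gamma$ will control the rounding in $\sigma_\theta$.

**Step 1: Choice of a conditioning.** Let $X$ be uniform on $A$. Among all $W$ jointly distributed with $X$, choose one for which
$$\Phi(X|W)+\frac\gamma k\,\mathbb I(X;W)\tag{4.4}$$
is within $\gamma$ of its infimum. For constant $W$, the value of (4.4) is at most $(1+\gamma)k$. For the chosen $W$ it is therefore at most $2k$, so that
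$$\Phi(X|W)\le2k,\qquad\sigma_\theta(X|W)\le2k/\gamma,\qquad\mathbb H(X|W)\ge L-2k^2/\gamma.\tag{4.5}$$

Let $(X_j,W_j)$ be independent copies of $(X,W)$. Put $S_j=X_1+\dots+X_j$, $W^j=(W_1,\dots,W_j)$, and
$$e_j=\mathbb H(S_j|W^j)-\mathbb H(S_{j-1}|W^{j-1}),\qquad j\ge2.$$
By (4.2) the $e_j$ are nonincreasing, and $e_2=\sigma(X|W)\le2k$. The chain rule gives
$$\mathbb H(X_j|W^j,S_j)=\mathbb H(X|W)-e_j.\tag{4.6}$$
The pair $(X_j,(W^j,S_j))$ is a competitor in (4.4). Hence
$$\Phi(X_j|W^j,S_j)\ge\Phi(X|W)-\gamma-\frac\gamma ke_j\ge\Phi(X|W)-3\gamma.\tag{4.7}$$

Take an independent primed copy of the whole sequence. Set $U_j=X_j-\lfloor\theta X_j'\rfloor$ and $T_j=S_j-\lfloor\theta S_j'\rfloor$. Then $T_{j-1}+U_j-T_j\in\{0,1\}$. Conditionally on $(W^j,W'^j)$, we thus have
$$\mathbb H(T_{j-1})+\mathbb H(U_j)+1\ge\mathbb H(T_j,U_j)\ge\mathbb H(T_j)+\mathbb H(U_j|S_j,S_j').$$
Together with (4.6), this yields
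$$\sigma_\theta(S_j|W^j)+\sigma_\theta(X_j|W^j,S_j)\le\sigma_\theta(S_{j-1}|W^{j-1})+\sigma_\theta(X|W)+1.$$
The same inequality holds for $\sigma$ without the term $1$. Combining the two with (4.7), we obtain
$$\Phi(S_j|W^j)\le\Phi(S_{j-1}|W^{j-1})+4\gamma.$$
Consequently,
$$e_{n+1}+\dots+e_{2n}=\sigma(S_n|W^n)\le2k+4\gamma n\le6\gamma n,$$
and so $e_{2n+1}\le6\gamma$.

Let $(Z,V)$ be a copy of $(S_{2n},W^{2n})$ independent of $(X,W)$. If $C_0$ is large, then
$$\begin{aligned}
\mathbb I(X;Z+X\mid V,W)&=e_{2n+1}\le6\gamma,\\
\sigma(Z|V)&=e_{2n+1}+\dots+e_{4n}\le12\gamma n,\\
\mathbb H(Z|V)&\le L+4nk\le2L.
\end{aligned}\tag{4.8}$$

**Step 2: A geometric progression of almost periods.** For $y\in\mathbb Z$, put
$$D(y)=\mathbb H(Z+\chi y|V)-\mathbb H(Z|V)\ge0,$$
where $\chi$ is an independent fair bit. We claim that
$$\mathbb E\,D(X-\widetilde X)\le6\gamma\tag{4.9}$$
for any coupling in which $(\widetilde X,W)$ has the same law as $(X,W)$.

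Given a value of $V$, the contribution to $D(x-\tilde x)$ is the average relative entropy of the laws of $Z+x$ and $Z+\tilde x$ with respect to their midpoint. This average can only increase if the midpoint is replaced by another law. Replace it by the conditional law of $Z+X$ given the values of $V$ and $W$. After averaging, each of the two relative entropies equals $\mathbb I(X;Z+X|V,W)$. This proves (4.9).

Now take fresh independent copies $(X_i,W_i)$, $0\le i<n$. Let $\mathcal U$ consist of all the $W_i$ and the $n-1$ variables $X_i-\lfloor\theta X_{i-1}\rfloor$. Since $X_0$ and $\mathcal U$ determine all the $X_i$, we have
$$\mathbb H(X_0|\mathcal U)\ge n\,\mathbb H(X|W)-(n-1)\big(\mathbb H(X|W)+\sigma_\theta(X|W)\big).$$
By (4.5), the right side is at least $L-2k^2/\gamma-2nk/\gamma$. This is at least $L/2+1$ if $C_0$ is large.

Let $(\widetilde X_i)_i$ be a conditionally independent copy of $(X_i)_i$ given $\mathcal U$. Fano's inequality gives
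$$\mathbb H(X_0|\mathcal U)\le\mathbb H(X_0|\widetilde X_0)\le1+L\,\mathbb P(X_0\ne\widetilde X_0),$$
so $\mathbb P(X_0\neq\widetilde X_0)\ge1/2$. Also, (4.9) applies for each $i$. There is therefore an outcome for which the integers $y_i=X_i-\widetilde X_i$ satisfy
$$|y_0|\ge\Delta,\qquad|y_i-\theta y_{i-1}|\le1,\qquad\sum_{i<n}D(y_i)\le12\gamma n.\tag{4.10}$$
The middle inequality holds because the two sequences share the same $\mathcal U$. Fix these integers.

**Step 3: A linear relation.** Take three independent copies of $(Z,V)$, and condition on their second components. By (4.3),
$$\mathbb H(Z+2Z')\le\mathbb H(Z+Z'+Z'')+\mathbb H(Z'-Z'')-\mathbb H(Z'').$$
The first two terms on the right are each at most $\mathbb H(Z|V)+2\sigma(Z|V)$, by (4.2) and (4.3) respectively. Hence
$$\mathbb H(Z+2Z'|V,V')-\mathbb H(Z|V)\le48\gamma n.\tag{4.11}$$

Put $J=\lceil4L/n\rceil$. For $0\le j<J$, take independent copies $(Z_j,V_j)$. Take also independent fair bits $\chi_{ij}$, and let
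$$Y=\sum_{i<n}\sum_{j<J}\chi_{ij}2^jy_i.$$
We build the sum $\sum_j2^jZ_j+Y$ one term at a time, conditioning on all the $V_j$. By (4.2) and (4.11), adding $2^jZ_j$ to a sum that contains $2^{j-1}Z_{j-1}$ raises the entropy by at most $48\gamma n$. By (4.2), adding $\chi_{ij}2^jy_i$ to a sum that contains $2^jZ_j$ raises it by at most $D(y_i)$. Thus, by (4.8) and (4.10),
$$\mathbb H(Y)\le\mathbb H\Big(\sum_j2^jZ_j+Y\,\Big|\,(V_j)_j\Big)\le2L+60\gamma nJ\le0.8\,nJ.$$

There are $nJ$ bits, so two different bit arrays give the same value of $Y$. Subtracting, we find integers $p_i$, not all zero, with $|p_i|<2^J$ and $\sum_ip_iy_i=0$.

Let $P=\sum_ip_ix^i$ and $\Theta=\max\{1,|\theta|\}$. By (4.10), $|y_i-\theta^iy_0|\le n\Theta^n$. Therefore
$$|P(\theta)|\,\Delta\le n^2\Theta^n2^J,\qquad t(P)\le n+J+\log n.$$
Since $n\le Ck$ and $n+J\le CL/k$, the proposition follows. □

### 4.3. Counting the grid points

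We use the Balog–Szemerédi–Gowers theorem [20, Theorem 2.29] in the following form. Let $A,B\subset\mathbb Z$ have at most $RM$ elements each, where $R\ge2$. Let $\mathcal G\subset A\times B$ have at least $M^2/R$ elements, and suppose that $a-b$ takes at most $RM$ values on $\mathcal G$. Then there are $A'\subset A$ and $B'\subset B$ with
$$|A'|,|B'|\ge R^{-C}M,\qquad|A'-B'|\le R^CM.$$
We also use Ruzsa's inequalities for finite sets [20, Chapters 2 and 6]:
$$|Y|\,|X-Z|\le|X-Y|\,|Y-Z|,\qquad|Y|\,|X+Z|\le|X+Y|\,|Y+Z|.$$

**Theorem 4.3.** *Let $\theta=\theta_i$ for some $i\ge4$, and let $0<h^2\le\eta\le1/2$. Let $S$ be finite and $h$-dense. Suppose that every point of $S\cap\mathcal O$ is $(v,\eta,h)$-consistent for each $v\in\{v_1,v_2,v_3,v_i\}$. Then*
$$\log(h^2|S|)\ge c\,T_\theta(\eta)-C,$$
*where $c$ and $C$ depend only on $\theta$ and the constant $b$ in (4.1).*

**Proof.** Put $k=\max\{k_0,\log(h^2|S|)\}$ and $M=2^{C_2k^2}$. The constant $C_2\ge1$ is chosen below, and $k_0$ is then taken large. Density gives $h^2|S|\ge1/\pi$, so it suffices to prove that $T_\theta(\eta)\le Ck$.

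If $\eta>M^{-8}$, this follows from (2.4). Assume that $\eta\le M^{-8}$, and put $\delta=M\sqrt\eta\le M^{-3}$. Write $\lesssim$ for inequality up to a factor $2^{Ck}$, with $C$ independent of $C_2$ and $k_0$.

**Step 1: Small projections.** Rescale by $1/h$. The square now has side $1/h\ge M^4$, so it contains $c(hM)^{-2}$ disjoint discs of radius $7M$. One of them contains at most $C2^kM^2$ grid points. Choose a grid point $y_0$ within distance one of its center.

Let $S^*$ be the set of grid points within distance $4M$ of $y_0$. Lemma 4.1 applies at each point of $S^*$ in each of the four directions, and the rectangles stay in the chosen disc. Two rectangles in the same direction are disjoint if their transverse coordinates differ by more than $2\delta$. Each contains at least $cM$ grid points. It follows that the image of $S^*$ under each of the forms
$$x_2,\qquad x_1-x_2,\qquad\theta x_1-x_2\tag{4.12}$$
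can be covered by $C2^kM$ intervals of length $\delta$.

Apply Lemma 4.1 at $y_0$ in the horizontal direction. This gives between $cM$ and $3M$ points $p$ with 1-separated first coordinates. At each such $p$, apply it in the vertical direction. This gives at least $cM$ points $x\in S^*$ with 1-separated second coordinates and $|x_1-p_1|\le\delta$.

Let $\mathcal G$ be the set of all resulting pairs
$$(a,a^*)=(\lfloor p_1/\delta\rfloor,\lfloor x_2/\delta\rfloor),$$
and let $A$ and $B$ be its two coordinate projections. Then $|\mathcal G|\ge cM^2$, $|A|\le3M$, and $|B|\lesssim M$. Distinct elements of $A$ differ by at least $1/(2\delta)$. In particular, $a\mapsto\lfloor\theta a\rfloor$ is injective on $A$. Moreover,
$$a-a^*=\frac{x_1-x_2}\delta+O(1),\qquad\lfloor\theta a\rfloor-a^*=\frac{\theta x_1-x_2}\delta+O(1).$$
By the covering bound for (4.12), each of these expressions takes $\lesssim M$ values on $\mathcal G$.

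**Step 2: Small sumsets.** We apply the Balog–Szemerédi–Gowers theorem three times. All the subsets it produces have size $\gtrsim M$.

First, delete the vertices of $B$ of degree less than $|\mathcal G|/(2|B|)$. At least half the edges remain. The theorem gives $A_1,B_1$ with $|A_1-B_1|\lesssim M$, and hence $|B_1-B_1|\lesssim M$. By the degree condition, $\mathcal G_1=\mathcal G\cap(A\times B_1)$ has $\gtrsim M^2$ edges.

Second, delete the vertices of $A$ whose degree in $\mathcal G_1$ is less than $|\mathcal G_1|/(2|A|)$. Apply the theorem to the remaining pairs $(\lfloor\theta a\rfloor,a^*)$. We obtain $A_2\subset A$ and $B_2\subset B_1$ with $|\lfloor\theta A_2\rfloor-B_2|\lesssim M$. The graph $\mathcal G_1\cap(A_2\times B_1)$ still has $\gtrsim M^2$ edges.

Third, apply the theorem to this last graph. We obtain $A_3\subset A_2$ and $B_3\subset B_1$ with $|A_3-B_3|\lesssim M$. Ruzsa's inequalities now give
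$$|A_3+A_3|\le\frac{|A_3-B_3|^2}{|B_3|}\lesssim M$$
and
$$|A_3-\lfloor\theta A_3\rfloor|\le\frac{|A_3-B_3|\,|B_3-B_2|\,|B_2-\lfloor\theta A_2\rfloor|}{|B_3|\,|B_2|}\lesssim M.$$

**Step 3: Conclusion.** There is a constant $C_1\ge1$, independent of $C_2$, such that $|A_3|\ge2^{-C_1k}M$ and both of these sumsets have size at most $2^{C_1k}|A_3|$. Choose $C_2=C_0C_1^2+C_1$. Then
$$C_0(C_1k)^2\le\log|A_3|\le Ck^2.$$
Apply Proposition 4.2 with $C_1k$ in place of $k$ and $\Delta=1/(2\delta)$. It gives $P\neq0$ with $t(P)\le Ck$ and, for large $k_0$,
$$|P(\theta)|\le2^{Ck}\delta\le M^2\sqrt\eta\le\eta^{1/4}.$$
Hence $T_\theta(\eta)\le t(P^4)\le Ck$. □

## 5. Optimal size of the grids

We first express Theorem 4.3 in terms of the two measures of cost.

**Lemma 5.1.** *For each $i\ge4$,*
$$\log K(\varepsilon)\ge c\,T_{\theta_i}(\eta)-C\quad\text{whenever }0\le\varepsilon<\eta\le\tfrac12,$$
*and, for all small $\rho$,*
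$$\log(\rho N(\rho))\ge c\,T_{\theta_i}(C\rho)-C.$$

**Proof.** Given an admissible family, define $r(z)$ as the probability of the spatial step $z$ divided by $\Delta t^h$. Taking the trace in (2.2) shows that $\Delta t^h=O(h^2)$. In regime $j$ we therefore have, uniformly,
$$\sum r(z)z=O(1),\qquad\sum r(z)zz^\top=v_jv_j^\top+\varepsilon I+o(1).$$
Also $\sum r(z)|z|^4\le h^2\sum r(z)|z|^2$. Thus (4.1) holds for all small $h$, with $b$ depending only on the directions, and Theorem 4.3 applies.

Given a scheme of accuracy $\rho$, insert into (2.3) the monomials of degrees 1, 2, and 4 centered at $y$. This gives (4.1) with $h=\sqrt\rho$, $\eta=C\rho$, and $b=C$. □

### 5.1. Bounded overhead

**Theorem 5.2.** *For the system (2.1), the following assertions are equivalent.*

(i) *All of $\theta_4,\dots,\theta_{m_0}$ are algebraic.*

(ii) $\sup_{0<\varepsilon\le1}K(\varepsilon)<\infty$.

(iii) $K(0)<\infty$.

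(iv) $N(\rho)=O(1/\rho)$.

*If they fail, then $K(\varepsilon)\to\infty$ as $\varepsilon\to0$ and $\rho N(\rho)\to\infty$ as $\rho\to0$.*

**Proof.** Assume (i). Let $\beta$ be a primitive element of the real field $\mathbb Q(\theta_4,\dots,\theta_{m_0})$, and let $P\in\mathbb Z[x]$ be its minimal polynomial. For some positive integer $q$ there are $V_i\in\mathbb Z[x]^2$ with $V_i(\beta)=qv_i$. Lemma 3.1 gives a ruled set for the $v_i$. Lemma 3.2, with $\delta=0$, then gives (ii)–(iv).

Suppose instead that some $\theta_i$ is transcendental. Only finitely many polynomials have $t(P)$ below a given bound, and none vanishes at $\theta_i$. Hence $T_{\theta_i}(\eta)\to\infty$ as $\eta\to0$. Lemma 5.1 gives $K(0)=\infty$ and the two stated limits. □

### 5.2. The rate of growth for four regimes

**Theorem 5.3.** *Let $m_0=4$ and $\theta=\theta_4$. Let $(\Omega,L)$ stand for either $(K(\varepsilon),\log(1/\varepsilon))$ or $(\rho N(\rho),\log(1/\rho))$.*

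(i) *For every $\theta$, we have $\log\Omega=o(L)$ as $L\to\infty$.*

(ii) *If $\theta$ satisfies (D$_g$), then for all large $L$,*
$$c\,\frac{\sqrt L}{(\log L)^g}\le\log\Omega\le C\sqrt L\,(\log L)^g.$$

*In particular, $c\sqrt L\le\log\Omega\le C\sqrt L$ for almost every $\theta$, and (ii) holds with $g=1$ for $\theta=\pi$.*

**Proof.** Density of the grids bounds $\Omega$ away from zero. For algebraic $\theta$, assertion (i) thus follows from Theorem 5.2.

For transcendental $\theta$, take $P$ and $\beta$ from Lemma 3.3 with $s=\lceil L+C\rceil$. Apply Lemma 3.1 with $q=e=1$, $V_i=v_i$ for $i\le3$, and $V_4=(1,x)^\top$. Since $P'(\beta)\ge1$, it gives a $2^{Ct(P)}$-ruled set. By Lemma 3.2,
$$\log\Omega\le Ct(P)+C.$$
The bounds on $t(P)$ in Lemma 3.3 prove (i) and the upper bound in (ii).

For the lower bound, let $\eta=2\varepsilon$ or $\eta=C\rho$, and put $u=\max\{2,T_\theta(\eta)\}$. Assumption (D$_g$) gives $L-C\le Cu^2(\log u)^{2g}$, while (2.4) gives $u\le L$ for large $L$. Thus $u\ge c\sqrt L/(\log L)^g$, and Lemma 5.1 completes the proof. □

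## 6. Example and remarks

### 6.1. Comparison with lattices

The grids of Section 3 cannot in general be replaced by lattices, however the lattice is rotated or stretched.

**Example 6.1.** Let $m_0=4$, and suppose that $|\theta-p/q|\ge cq^{-\mu}$ for all rationals $p/q$. Consider an admissible family for a small $\varepsilon>0$. Assume that $S_h$ is contained in a translate of a lattice of covolume $d_h$ and includes all points of that translate in $\mathcal O$.

By (2.2), for small $h$ each regime has a nonzero step $z_i$ whose line makes an angle $O(\sqrt\varepsilon)$ with $v_i$. The lattice vectors $z_1,z_2$ are independent and have length at most $h$, so $|S_h|\ge c/d_h$. The cross-ratio
$$\frac{\det(z_1,z_4)\det(z_2,z_3)}{\det(z_2,z_4)\det(z_1,z_3)}$$
lies within $C\sqrt\varepsilon$ of $\theta$. Each determinant is an integer multiple of $d_h$ and has absolute value at most $h^2$. The cross-ratio is therefore rational, with denominator at most $(h^2/d_h)^2$. It follows that
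$$\liminf_{h\to0}h^2|S_h|\ge c\,\varepsilon^{-1/(4\mu)}.$$
Any $\mu>2$ is permitted for almost every $\theta$ by Khinchin's theorem, and for every irrational algebraic $\theta$ by Roth's theorem. We obtain the following comparison of overheads.

| Cross-ratio | Best lattice | Best grid |
|---|---|---|
| rational | bounded | bounded |
| irrational algebraic, such as $\sqrt2$ | at least $\varepsilon^{-1/8+o(1)}$ | bounded |
| almost every real number | at least $\varepsilon^{-1/8+o(1)}$ | $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ |

In the rational case, a rescaled copy of $\mathbb Z^2$ is ruled, so Lemma 3.2 applies to it.

### 6.2. Final remarks

The lower bounds concern local consistency and truncation error on a product state space $S\times\mathcal M$, which is the framework of [4]. They apply equally to any monotone discretization of a Bellman operator that approximates these directional diffusions separately on one grid. They do not bound the error of an individual value function. They also do not cover methods that use a different grid in each regime and displace the continuous state at a switch.

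For more than four regimes, the lower bound of Theorem 5.3(ii) remains valid whenever one $\theta_i$ satisfies (D$_g$), by Lemma 5.1. We have not determined the exact growth of $K(\varepsilon)$ when several cross-ratios are algebraically independent.
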